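# Random versus Adversarial Inputs in On-line Learning of Smooth Functions of a Single Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

For $q\ge2$, linear interpolation learns every $f:[0,1]\to\mathbf R$ with $\|f'\|_q\le1$ on-line with total absolute error $O(\sqrt{\log m})$ in $m$ trials, and this is optimal. We ask how much of this error can be caused by the choice of inputs alone. Suppose that linear interpolation has expected total error at most $1$ on $f$ when the inputs are uniformly random. We show that the best possible bound for such functions on adversarial inputs is $\Theta(\log\log\log m)$, whereas linear interpolation itself incurs $\Theta(\log\log m)$. We determine both quantities to within constant factors for every larger bound on the error from random inputs. We also show that the rates $\Theta(\log\log\log m)$ and $\Theta(\log\log m)$ hold for the class of operator Lipschitz functions.

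## 1 Introduction

This paper concerns the on-line learning of an unknown function $f:[0,1]\to\mathbf R$. In trial $t$, the learner

- sees an input $x_t$,
- announces a guess $\hat y_t$, and
- is told $f(x_t)$, and pays $|\hat y_t-f(x_t)|$.

Let $F_q$ consist of the absolutely continuous $f$ with $\|f'\|_q\le1$. Long [16], building on work of Kimber and Long [14], proved that for $q\ge2$ the optimal total error $\mathrm{opt}(F_q,m)$ over $m$ trials is $\Theta(\sqrt{\log m})$. The upper bound is attained by linear interpolation, which we call LIN.

Long's adversary chooses both a difficult target and the inputs. We separate these two powers: *if a target is easy to learn from random inputs, how hard can other inputs make it?* Let $F_q(B,m)$ be the set of $f\in F_q$ on which LIN has expected total error at most $B$ over $m$ trials with independent uniform inputs. We prove that

$$\mathrm{opt}(F_q(1,m),m)=\Theta(\log\log\log m).$$

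Thus no algorithm keeps the error bounded, but the error can be made to grow very slowly. LIN does not achieve this rate, since its worst-case error on the same class is $\Theta(\log\log m)$. Table 1 gives the results for all $B$ between $1$ and $\sqrt{\log m}$. At the upper end of this range the class is all of $F_q$, and we recover Long's rate.

The same rates govern a classical subclass of $F_\infty$. This is the class $F_{\rm op}$ of operator Lipschitz functions [1], which satisfy the Lipschitz condition even when their arguments are self-adjoint operators.

| class | previous upper bound [16] | optimal error | error of LIN |
|---|---|---|---|
| $F_q(1,m)$ | $O(\sqrt{\log m})$ | $\Theta(\log\log\log m)$ | $\Theta(\log\log m)$ |
| $F_q(B,m)$ | $O(\sqrt{\log m})$ | $\Theta(B\log\log K)$ | $\Theta(B\log K)$ |
| $F_{\rm op}$ | $O(\sqrt{\log m})$ | $\Theta(\log\log\log m)$ | $\Theta(\log\log m)$ |

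Table 1: Worst-case total error, where $q\ge2$ and $K=4\sqrt{\log m}/B$. We know of no earlier unbounded lower bound for the first or last row.

The weakness of LIN is that it can reuse one example too often. An adversary may show it the top of a narrow bump and then approach the bump from far away, and LIN is misled at every scale. Our algorithm spreads its reliance over the earlier examples, so that within any $n$ consecutive scales a bump misleads it only $O(\log n)$ times.

Later work on $F_q$ has treated other powers of the error [10, 12, 18] and unbounded domains [11]. Doron-Arad, Mehalel and Mossel [8] bound the error for a general class by an entropy integral, but this integral diverges for our classes.

We borrow several ideas. The analysis uses a spline expansion of the kind developed for Besov spaces [7], and the algorithm uses digital search trees [5]. Logarithmic dependence on the number of scales has a discrete analogue in the prediction of labels on graphs [13]. The lower bounds combine Long's device of passing on steep intervals with the binary search argument for thresholds [15, 3].

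## 2 Definitions

Logarithms are to base 2, and the constants hidden by $O$, $\Omega$ and $\Theta$ are absolute. Throughout, $k=\lfloor\log m\rfloor$.

As in [16], trials are numbered $0,\dots,m$ and the *total error* is $\sum_{t=1}^m|\hat y_t-f(x_t)|$. For an algorithm $A$ and a class $F$, let $L(A,F,m)$ be the supremum of the total error over all $f\in F$ and all inputs. Let $\mathrm{opt}(F,m)=\inf_AL(A,F,m)$. Recall that $F_\infty\subseteq F_q\subseteq F_2$ for $q\ge2$. The *action* of $f$ is $\int_0^1f'(x)^2dx$.

If $x_t$ has earlier inputs on both sides, LIN interpolates linearly between the closest one on each side. Otherwise it predicts the value at the nearest earlier input. Let $R(f,m)$ be the expected total error of LIN on $f$ when $x_0,\dots,x_m$ are independent and uniform on $[0,1]$, and let $R(f)=\sup_mR(f,m)$. The signed errors of LIN are linear in $f$, so $R(\cdot,m)$ is a seminorm. Define

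$$F_q(B,m)=\{f\in F_q:R(f,m)\le B\}.$$

Let $F_{\rm op}$ be the set of restrictions to $[0,1]$ of continuous $f:\mathbf R\to\mathbf R$ such that $\|f(X)-f(Y)\|\le\|X-Y\|$ for all bounded self-adjoint operators $X,Y$ on a Hilbert space. Clearly $F_{\rm op}\subseteq F_\infty$.

Our main results are as follows.

**Theorem 1** *Let $2\le q\le\infty$, $m\ge64$, $1\le B\le\sqrt{\log m}$ and $K=4\sqrt{\log m}/B$. Then*

$$\mathrm{opt}(F_q(B,m),m)=\Theta(B\log\log K),\qquad L(\mathrm{LIN},F_q(B,m),m)=\Theta(B\log K).$$

*A single algorithm attains the first bound for all $q$, $B$ and $m$. The lower bounds hold even for targets with $R(f)\le B$, and even if the inputs are announced in advance.*

**Theorem 2** *For $m\ge64$,*

$$\mathrm{opt}(F_{\rm op},m)=\Theta(\log\log\log m),\qquad L(\mathrm{LIN},F_{\rm op},m)=\Theta(\log\log m).$$

## 3 The upper bounds

A repeated input can be answered exactly and then ignored, so we assume that the inputs are distinct. Let IN be the set of trials whose input has earlier inputs on both sides, and let OUT consist of the other trials $t\ge1$. For $t\ge1$ put $r_t=\min_{s<t}|x_t-x_s|$. For any $\rho>0$,

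$$\text{the inputs }x_t\text{ with }r_t\ge\rho\text{ are pairwise at least }\rho\text{ apart.}\tag{1}$$

The *level* of $\rho\in(0,1]$ is the integer $\ell\ge0$ with $2^{-\ell}\le\rho<2^{1-\ell}$. The level of an interval is the level of its length. For $I=[a,b]$, write $\Delta_Ig=g(b)-g(a)$ and $g[I]=\Delta_Ig/|I|$.

The *hat* with radius $w$ and center $z$ is $\Lambda_{w,z}(x)=\max\{0,1-|x-z|/w\}$. Its *corners* are $z$ and $z\pm w$. Let $Z_j$ be the set of multiples of $2^{-j}$ in $[0,1]$.

We start with two facts from the proof of Theorem 7 of [16]. The second follows from inequality (5) there, since $(b-x)(x-a)\le(b-a)^2/4$.

**Lemma 3 ([16])** *Let $f\in F_2$. The errors of LIN on OUT sum to at most $1$. If $a_t<x_t<b_t$ are the closest earlier inputs on each side, then LIN satisfies $\sum_{t\in\rm IN}(\hat y_t-f(x_t))^2/(b_t-a_t)\le1/4$.*

The next two lemmas relate the error on random inputs to expansions in hats.

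**Lemma 4** *Each $f\in F_2$ has a uniformly convergent expansion $f=\sum_{j\ge0}g_j$, where $g_0$ is affine and $g_j=\sum_{z\in Z_j}c_{j,z}\Lambda_{2^{-j},z}$ for $j\ge1$, such that for all $m\ge2$*

$$\sum_{j=1}^k\sum_z|c_{j,z}|=O(R(f,m))\qquad\text{and}\qquad\sum_{j\ge1}2^j\sum_zc_{j,z}^2=O(1).$$

**Proof:** See Appendix A. □

**Lemma 5** *There is a constant $C_0$ such that $R(f)\le C_0$ whenever $f$ is the restriction of a hat to $[0,1]$ or $f\in F_{\rm op}$.*

**Proof:** See Appendix B. □

We analyze LIN and the new algorithm together. A *chord algorithm* predicts as LIN does on OUT. For $t\in\rm IN$ it chooses two intersecting closed intervals with $|E_t|\le4|S_t|$, where

- $E_t$ joins $x_t$ to an earlier input, and
- $S_t$ joins two earlier inputs.

It predicts the value that would give $f$ the same slope across $E_t$ as across $S_t$. Its error is therefore $|E_t|\cdot|f[E_t]-f[S_t]|$.

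The *chords* form a weighted list, with repetitions allowed. For each $t\in\rm IN$, the list contains $E_t$ with weight $1$ and $S_t$ with weight $|E_t|/|S_t|$.

**Lemma 6** *Let $n\ge2$ be an integer and let $\Gamma\ge1$. Suppose a chord algorithm has the following properties for every input sequence, every $w=2^{-j}$ with $j\ge0$, and every closed interval $W$ of length $4w$.*

*(a) The chords that meet $W$ and have length in $[w,2w)$ have total weight $O(1)$.*

*(b) The chords that have an end in $W$ and length in $[w,2^nw)$ have total weight $O(\Gamma)$.*

*(c) The sum of $|E_t|$ over those $t\in\rm IN$ with $E_t\subseteq W$ and $|E_t|<w\le|S_t|$ is $O(\Gamma w)$.*

*Then, for $m\ge2$, its total error on any $f\in F_2$ in at most $m$ trials is*

$$O\left(1+\Gamma R(f,m)+2^{-n/2}\sqrt{\log m}\right).$$

**Proof:** By Lemma 3 it suffices to consider IN. Expand $f$ as in Lemma 4. For a hat $\Lambda$ of radius $w=2^{-j}$, let $\Lambda^*[I]=\Lambda[I]$ if $|I|<2^nw$, and let $\Lambda^*[I]=0$ otherwise. Put

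$$T(\Lambda)=\sum_{t\in\rm IN}|E_t|\cdot\big|\Lambda^*[E_t]-\Lambda^*[S_t]\big|.$$

Let $V_{\ell,j}$ be the weighted sum of $|\Delta_Ig_j|$ over the chords $I$ of level $\ell$. The affine part of $f$ causes no error, so the total error on IN is at most

$$\sum_{j=1}^k\sum_z|c_{j,z}|\,T(\Lambda_{2^{-j},z})+\sum_{j=1}^k\sum_{\ell\le j-n}V_{\ell,j}+\sum_{j>k}\sum_{\ell\ge0}V_{\ell,j}.\tag{2}$$

We first show that $T(\Lambda)=O(\Gamma)$. Let $W$ have length $4w$ and the same center as $\Lambda$.

Consider a trial with $|S_t|<w$. Then $|E_t|<4w\le2^nw$, so $\Lambda^*$ gives the true slopes on both intervals. The trial contributes nothing unless $E_t\cup S_t$ contains a corner, in which case $S_t$ is within $4|S_t|$ of that corner. It contributes at most $2|E_t|/w$, which is $2|S_t|/w$ times the weight of $S_t$. By (a), the trials for which $S_t$ has level $\ell>j$ contribute $O(2^{j-\ell})$ in all. These bounds sum to $O(1)$.

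For trials with $|S_t|\ge w$, we bound the two slopes separately. A chord of length at least $w$ contributes at most its weight, and contributes nothing unless it is counted in (b). A chord $E_t$ shorter than $w$ contributes at most $|E_t|/w$. It contributes nothing unless it meets the support of $\Lambda$, and then it is counted in (c). Hence $T(\Lambda)=O(\Gamma)$, and the first sum in (2) is $O(\Gamma R(f,m))$.

Now let $\eta_j^2=2^j\sum_zc_{j,z}^2$. We claim that the weighted sum of $(\Delta_Ig_j)^2$ over the chords of level $\ell$ is $O(2^{-\max\{\ell,j\}}\eta_j^2)$.

- If $\ell\le j$, then $(\Delta_Ig_j)^2\le4\sum c_{j,z}^2$, where the sum is over the at most four hats that are nonzero at an end of $I$. By (a), each hat is counted with total weight $O(1)$.
- If $\ell>j$, then $(\Delta_Ig_j)^2\le2^{1-\ell}\int_I(g_j')^2$. By (a), each point is covered with total weight $O(1)$, and $\int_0^1(g_j')^2\le4\eta_j^2$.

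The chords of level $\ell$ have total weight $O(2^\ell)$ by (a), and their total weight is also at most $5m$. The Cauchy–Schwarz inequality thus gives

$$V_{\ell,j}=O\left(2^{(\min\{\ell,k\}-\max\{\ell,j\})/2}\,\eta_j\right).$$

Since $\sum_j\eta_j^2=O(1)$, the second sum in (2) is $O(2^{-n/2}\sum_{j\le k}\eta_j)=O(2^{-n/2}\sqrt k)$. The third is $O(\sum_{j>k}(j-k)2^{(k-j)/2})=O(1)$. □

**Theorem 7** *For every $n\ge2$, LIN satisfies the hypotheses of Lemma 6 with $\Gamma=n$.*

**Proof:** LIN is the chord algorithm in which $E_t$ joins $x_t$ to the nearest earlier input and $S_t=[a_t,b_t]$. If $s<t$, then $S_t$ either lies inside $E_s$ or has interior disjoint from it. Since $E_t\subseteq S_t$, the intervals $E_t$ with $|E_t|<w\le|S_t|$ have disjoint interiors. This gives (c).

It also gives (a) for the chords $S_t$. Indeed, if $S_t$ meets $W$ and $w\le|S_t|<2w$, then $|E_t|<w$, the interval $E_t$ lies within $2w$ of $W$, and the weight of $S_t$ is at most $|E_t|/w$. For the chords $E_t$, (a) follows from (1). Summing (a) over $n$ levels gives (b). □

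We now define the algorithm $A_n$, where $n\ge2$ is a power of two. It assigns to each trial $t\ge1$ an earlier trial $p(t)$, called its *parent*. The *edge* $E_t$ is the interval joining $x_t$ to $x_{p(t)}$.

Let $\ell_t$ be the level of $r_t$. A *cell of level $\ell$* is an interval $[i2^{-\ell},(i+1)2^{-\ell})$ with $i\in\mathbf Z$. Take the cell of level $\ell_t$ that contains the nearest earlier input to $x_t$, breaking ties arbitrarily. The *hub* $h(t)$ is the first trial whose input lies in that cell. Thus

$$r_t\le|x_t-x_{h(t)}|\le2r_t.\tag{3}$$

By (1) and (3), at most six trials share a hub and a level. Trials with the same hub and the same value of $\lfloor\ell_t/n\rfloor$ form a *group*. The *key* of $t$ is $8(\ell_t\bmod n)$ plus the number of earlier trials with the same hub and level. The keys within a group are distinct elements of $\{0,\dots,8n-1\}$.

Each group has a complete binary tree whose leaves are $0,\dots,8n-1$, in order. Trial $t$ occupies the first vacant node on the path from the root to its key. Such a node exists because the keys are distinct. If $t$ occupies the root, then $p(t)=h(t)$. Otherwise $p(t)$ is the occupant of the node just above.

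The *owner* of $E_t$ is $p(t)$ if $t$ is not at the root and $r_{p(t)}>r_t$. In that case we say that $t$ *inherits*. In all other cases the owner is $t$. The owner $u$ always belongs to the group of $t$, and

$$r_u/3\le|E_t|\le4r_u.\tag{4}$$

At the root this follows from (3). Elsewhere, (3) gives $\max\{r_t,\,r_{p(t)}-2r_t\}\le|E_t|\le2r_t+2r_{p(t)}$, which implies (4).

For $t\in\rm IN$, algorithm $A_n$ chooses $S_t$ as follows.

- If $t$ inherits, then $S_t=E_{p(t)}$.
- Otherwise, $S_t$ is a shortest earlier edge containing $x_t$. There is one, since the earlier edges connect the earlier inputs.

In both cases $S_t$ meets $E_t$ and $|S_t|\ge r_u\ge|E_t|/4$. Thus $A_n$ is a chord algorithm.

**Theorem 8** *$A_n$ satisfies the hypotheses of Lemma 6 with $\Gamma=\log n$.*

**Proof:** Fix $w=2^{-j}$ and $W$. We establish four claims.

*(i) Only $O(1)$ edges with length in $[w,2w)$ meet $W$.*

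The owner $u$ of such an edge has $r_u\ge w/4$, and $x_u$ is within $2w$ of $W$. Each trial owns at most three edges, so the claim follows from (1).

*(ii) Let $I$ be an interval with $|I|\ge\rho>0$. The sum of $|E_t|$ over the non-inheriting $t\in\rm IN$ with $x_t\in I$ and $|E_t|<\rho\le|S_t|$ is at most $12|I|$.*

For such $t$, let $U_t\subseteq E_t$ be the open interval of length $r_t$ with $x_t$ as an end. Suppose $s<t$ are two such trials and $U_s$ meets $U_t$. Then $E_s$ meets $(x_t-r_t,x_t+r_t)$, which contains neither end of $E_s$. So $x_t\in E_s$, and hence $|S_t|\le|E_s|<\rho$, a contradiction. The $U_t$ are therefore disjoint, and $\sum r_t\le|I|+2\rho\le3|I|$. Now apply (4).

*(iii) Each edge $E_s$ has total weight $O(1)$ in the list of chords.*

Each occurrence has weight at most $4$, so it suffices to consider the trials $t$ with $S_t=E_s$. At most two of them inherit. Among the others, those with $|E_t|<|E_s|$ contribute weight at most $12$, by (ii) with $I=E_s$ and $\rho=|E_s|$. The rest have $x_t\in E_s$ and $r_t\ge|E_s|/4$, so there are at most five of them.

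*(iv) Only $O(\log n)$ edges with length in $[w,2^{n+4}w)$ have an end in $W$.*

By (i) we may ignore edges shorter than $4w$. By (4), the owner $u$ of any other such edge satisfies

$$j-n-6<\ell_u\le j.$$

The hub $h(u)$ is the first trial in its cell of level $\ell_u$, and hence also in its cell of level $j$. Call a trial *early* if it is the first in its cell of level $j$ and its input is within $2w$ of $W$. There are $O(1)$ early trials.

A trial is an end of at most three edges of its own group. So, by (1), only $O(1)$ edges have an end $x_v\in W$ for which $v$ belongs to the group of the edge and $r_v\ge w$. Two kinds of edge remain.

The first kind joins the occupant of a root to a hub whose input is in $W$. This hub is early, and $\lfloor\ell_u/n\rfloor$ has $O(1)$ possible values. Each group has only one root, so there are $O(1)$ such edges.

The second kind joins the owner $u$ to a member $v$ of its group with $x_v\in W$ and $r_v<w$. By (3), their hub is early. Since $\ell_u\le j<\ell_v$, we have $\lfloor\ell_u/n\rfloor=\lfloor j/n\rfloor$, so $O(1)$ groups are involved. In such a group, the keys of $u$ and $v$ lie on opposite sides of $8(j\bmod n)+7.5$. Both keys are leaves below the higher of the two nodes occupied by $u$ and $v$. At each depth, at most one node has leaves on both sides of this threshold, and that node has two children. Each of these groups therefore has at most $2\log(8n)$ edges of the second kind. This proves (iv).

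Property (a) follows from (i) and (iii), and property (b) from (iii) and (iv). In (c), the non-inheriting trials contribute $O(w)$ by (ii). Suppose that $t$ inherits and is counted in (c), and let $s=p(t)$. Then $x_s\in W$, and $r_s\le3|E_t|<3w$. The owner $u$ of $E_s$ is in the group of $s$, so $r_u<2^nr_s$. Hence

$$w\le|S_t|=|E_s|\le4r_u<2^{n+4}w.$$

By (iv) there are $O(\log n)$ choices of $s$. Each accounts for at most two trials $t$, and each of these contributes less than $w$. This proves (c). □

**Proof (of the upper bounds in Theorems 1 and 2):** Let $n$ be the least power of two that is at least $2\log K$. Then $2^{-n/2}\sqrt{\log m}\le B$, $n=O(\log K)$ and $\log n=O(\log\log K)$. The upper bounds of Theorem 1 now follow from Lemma 6 and Theorems 7 and 8. For Theorem 2, choose $n$ as for $B=1$, and use the bound $R(f,m)\le C_0$ from Lemma 5.

To obtain a single algorithm, we use the standard exponentially weighted average [4]. Run $A_{2^i}$ for all $i\ge1$. Clip their predictions to $[f(x_0)-1,f(x_0)+1]$, which contains the range of $f$. Give the $i$th algorithm weight $2^{-i}e^{-e_i/2}$, where $e_i$ is its total error so far, and predict the weighted mean.

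The resulting error on trial $t$ is at most the weighted mean $\mu_t$ of the individual errors, each of which is at most $2$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the total weight is multiplied by at most $e^{-\mu_t/4}$. It starts at $1$, so $\sum_t\mu_t\le2e_i+4i\ln2$ for every $i$. Taking $i=\log n$ gives the required bound. □

## 4 The lower bounds

One adversary serves for both theorems. Fix $m$, $B$ and $K$ as in Theorem 1. Let $n$ be the largest power of two not exceeding $1+(\log K)/2$, and put

$$\varepsilon=\min\{2^{-10},1/(2C_0)\},\qquad N=\lfloor k/(2n)\rfloor,\qquad\theta=\varepsilon B/N.$$

Since $K\ge4$, we have $n\ge2$, $n=\Omega(\log K)$ and $\log n=\Omega(\log\log K)$. Since $k\ge6$, we have $2n\le4+\frac12\log(k+1)\le k$. Thus $N\ge1$ and $N\ge(\log m)/(8n)$. Using $4^n\le4K$ and $n\le K$, we get

$$4^n\theta\le4^n\theta B\le4K\cdot\frac{8n\varepsilon B^2}{\log m}=\frac{512\,n\varepsilon}{K}\le\frac12.\tag{5}$$

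Let $\psi$ be a continuous function that vanishes outside $(0,1)$ and equals $1$ on $[1/4,3/4]$. For $I=[z,z+w]$, write $\psi_I(x)=\psi((x-z)/w)$.

The adversary starts from the zero function and works in stages $\sigma=0,\dots,N-1$. In stage $\sigma$ it divides $[0,1]$ into *pieces* of length $\lambda=4^{-n\sigma}$. It presents those ends of pieces that it has not yet presented, and then treats the pieces one at a time.

Given a piece $I_0$, let $I_{i+1}$ be the second quarter of $I_i$, and let $u_i$ be the left end of $I_i$. Then $u_l-u_{l-1}=4^{-l}\lambda$, and

$$\psi_{I_i}(u_l)=\begin{cases}1&\text{if }l>i,\\0&\text{if }l\le i.\end{cases}\tag{6}$$

The adversary either *passes* on the piece or adds to its function one *bump* $\pm\theta\lambda\psi_{I_i}$ with $0\le i<n$. The rule for passing will be specified later. In either case it presents the inputs of one of the two strategies below, and answers according to the resulting function.

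*Against an arbitrary algorithm,* the sign is $+$. The points $u_1,\dots,u_{n-1}$ are presented in rounds $d=n/2,n/4,\dots,1$, where round $d$ consists of the $u_l$ for which $l$ is an odd multiple of $d$. Suppose the piece is not passed. Before round $d$, the values of $i$ consistent with the answers form a set $\{a,\dots,a+2d-1\}$ with $a$ a multiple of $2d$. By (6), only the answer at $u_{a+d}$ is undetermined in this round, and its two possible values differ by $\theta\lambda$. The adversary chooses the value farther from the prediction, which halves the set. The error on the piece is thus at least $\frac12\theta\lambda\log n$.

*Against LIN,* the adversary takes $i=n-1$ and presents $u_n,u_1,u_2,\dots,u_{n-1}$. If the target were the bump alone, LIN would err by $\theta\lambda$ at $u_n$. At each later $u_l$ it would err by

$$\theta\lambda\,\frac{u_l-u_{l-1}}{u_n-u_{l-1}}\ge\frac34\theta\lambda.$$

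The signed errors are linear in the target, and $|a+b|+|a-b|\ge2|b|$. So one of the two signs makes the error on the piece at least $\frac34\theta\lambda n$, and the adversary uses that sign.

Bumps vanish outside the interiors of their pieces, and every input is an end of a piece in all later stages. All answers are therefore consistent with the final function $f$. The inputs are distinct multiples of $4^{-nN}$, so there are at most $m+1$ of them, and any remaining trials repeat an input. The inputs do not depend on the predictions. Since $N\theta=\varepsilon B$, we have proved the following.

**Lemma 9** *If at most half of the pieces are passed in each stage, then the first strategy forces total error $\Omega(B\log\log K)$ on any algorithm, and the second forces total error $\Omega(B\log K)$ on LIN.*

**Proof (of the lower bounds in Theorem 1):** Take the trapezoid

$$\psi=\Lambda_{1/2,1/2}+\tfrac12\Lambda_{1/4,1/4}+\tfrac12\Lambda_{1/4,3/4}.$$

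At the start of each stage, the current function is affine on each piece. Pass on a piece if the absolute slope there exceeds $1/2$. A bump has absolute slope at most $4^n\theta\le1/2$, so $f\in F_\infty$.

A bump has action at most $2\cdot4^n\theta^2\lambda$. Its derivative integrates to zero over a piece on which the current derivative is constant, so the actions add. By (5), the action never exceeds

$$2N4^n\theta^2=2\varepsilon\,4^n\theta B\le\varepsilon.$$

The passed pieces of a stage thus have total length at most $4\varepsilon\le1/2$, and Lemma 9 applies.

Finally, the heights of all the bumps sum to at most $N\theta$. Lemma 5 gives $R(f)\le2C_0N\theta\le B$. □

For Theorem 2 we need a criterion for membership in $F_{\rm op}$. The following is a variant of the sufficient condition of Arazy, Barton and Friedman [2]. We prove it in the form that we use.

**Lemma 10** *For each smooth, compactly supported $\psi:\mathbf R\to\mathbf R$ there is a constant $C_1$ with the following property. If $f(x)=\sum_\nu h_\nu\psi((x-z_\nu)/w_\nu)$ is a finite sum with all $w_\nu>0$, then for all bounded self-adjoint $X$ and $Y$,*

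$$\|f(X)-f(Y)\|\le C_1\|X-Y\|\sup_{x\in\mathbf R}\sum_\nu\beta_\nu(x),\qquad\text{where }\ \beta_\nu(x)=\frac{|h_\nu|w_\nu}{w_\nu^2+(x-z_\nu)^2}.$$

**Proof:** See Appendix C. □

**Proof (of the lower bounds in Theorem 2):** Take $B=1$ and a fixed smooth $\psi$. For each bump $\nu$, we have $\int_{\mathbf R}\beta_\nu=\pi|h_\nu|$ and $|(\ln\beta_\nu)'|\le1/w_\nu$. By (5), we also have $\beta_\nu\le4^{n-1}\theta\le1/8$.

In a given stage, let $U$ be the sum of $\beta_\nu$ over the bumps of earlier stages. These bumps have $w_\nu\ge4\lambda$, so

$$U(x)\le3U(x')\quad\text{whenever }|x-x'|\le4\lambda.\tag{7}$$

Pass on a piece if $U>1$ somewhere on it. By (7), $U>1/3$ throughout such a piece. Since $\int_{\mathbf R} U\le\pi N\theta=\pi\varepsilon$, the passed pieces have total length at most $3\pi\varepsilon\le1/2$, and Lemma 9 applies.

Fix $x\in\mathbf R$. Call a bump *near* if its piece, of length $\lambda$, is within distance $\lambda$ of $x$. In any one stage, the bumps that are not near contribute at most

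$$2\sum_{i\ge1}\frac{\theta\lambda^2}{(i\lambda)^2}\le4\theta$$

to $\sum_\nu\beta_\nu(x)$. Over all stages they contribute at most $4\varepsilon$.

If there are near bumps, consider the last stage that has one. The piece of that bump was not passed, so by (7) all earlier stages together contribute at most $3$. The stage itself has at most four near bumps, which contribute at most $1/2$. Hence $\sum_\nu\beta_\nu(x)\le4$.

By Lemma 10, $f/(4C_1)\in F_{\rm op}$. Running the adversary with all of its answers divided by $4C_1$ gives the lower bounds $\Omega(\log\log K)=\Omega(\log\log\log m)$ and $\Omega(\log K)=\Omega(\log\log m)$. □

Theorem 1 also holds if $R(f,m)$ is redefined as the total error of LIN on the first $m+1$ terms of the bisection sequence $0,1,\frac12,\frac14,\frac34,\dots$, which is essentially the sequence used in the lower bound of [16]. In that case Lemma 4 holds for the Faber–Schauder expansion, whose coefficients are the signed errors of LIN, with the second estimate supplied by Lemma 3. Each trapezoidal bump is a combination of three Faber–Schauder hats, so the lower bound is unchanged.

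## A Proof of Lemma 4

For $0\le a<x<b\le1$, let $\delta=\delta(a,x,b)$ be the absolute error at $x$ of interpolating $f$ linearly between $a$ and $b$. Integrals of $\delta$ below are with respect to $da\,dx\,db$.

With uniform random inputs, the triple $(a_t,x_t,b_t)$ has density $t(t-1)(1-(b-a))^{t-2}$ on the event $t\in\rm IN$. We have

$$\sum_{t=2}^mt(t-1)(1-u)^{t-2}=\Omega(u^{-3})\qquad\text{for }\frac1{3m}\le u<1.$$

For $u\ge1/6$ the first term suffices. For smaller $u$, use the terms with $t\le1/(3u)$, for which $(1-u)^{t-2}\ge2/3$. The definition of $R$ now gives the first estimate below. Taking expectations in Lemma 3 and letting $m\to\infty$ gives the second, which is a form of an inequality of Dorronsoro [9]:

$$\int_{b-a\ge1/(3m)}\frac{\delta}{(b-a)^3}=O(R(f,m)),\qquad\int\frac{\delta^2}{(b-a)^4}=O(1).\tag{8}$$

For $j\ge0$ and $z\in Z_j$, let $I_{j,z}=[z-2^{-j},z+2^{-j}]\cap[0,1]$. Let $P_{j,z}$ be an affine function minimizing the mean of $|f-P_{j,z}|$ over $I_{j,z}$, and let $\alpha_{j,z}$ be this minimum.

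Write $I=I_{j,z}$. Take $u$ in the left third of $I$ and $v$ in the right third, and let $P$ be the affine function that agrees with $f$ at $u$ and $v$. For $y\in I\setminus\{u,v\}$, let $(a,x,b)$ list $u,v,y$ in increasing order. Then

$$|f(y)-P(y)|\,(v-u)=\delta(a,x,b)\,(b-a),$$

because each side is twice the area of the same triangle. Hence $|f(y)-P(y)|\le3\delta(a,x,b)$. Let $D_{j,z}$ be the set of increasing triples in $I$ with $b-a\ge|I|/3$. Averaging over $u$, $v$ and $y$, and then applying the Cauchy–Schwarz inequality, we obtain

$$\alpha_{j,z}=O\left(\int_{D_{j,z}}\frac{\delta}{(b-a)^3}\right),\qquad2^j\alpha_{j,z}^2=O\left(\int_{D_{j,z}}\frac{\delta^2}{(b-a)^4}\right).$$

Each triple belongs to $O(1)$ of the sets $D_{j,z}$. If $j\le k$, the triples in $D_{j,z}$ have $b-a\ge1/(3m)$. So (8) yields

$$\sum_{j=0}^k\sum_z\alpha_{j,z}=O(R(f,m)),\qquad\sum_{j\ge0}2^j\sum_z\alpha_{j,z}^2=O(1).\tag{9}$$

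Let $Q_j=\sum_{z\in Z_j}P_{j,z}(z)\Lambda_{2^{-j},z}$. The maximum absolute value of an affine function on an interval is at most a constant times its mean absolute value there. Applying this to $P_{j,z}-f(z)$ shows that $Q_j\to f$ uniformly. Put $g_0=Q_0$, which is affine on $[0,1]$, and put $g_j=Q_j-Q_{j-1}$ for $j\ge1$. Then $g_j$ has the required form, with $c_{j,z}=P_{j,z}(z)-Q_{j-1}(z)$.

Since $P_{j,z}$ is affine, $c_{j,z}$ is the average of $(P_{j,z}-P_{j-1,z'})(z')$ over the one or two points $z'\in Z_{j-1}$ nearest to $z$. For these points, $z'\in I_{j,z}\subseteq I_{j-1,z'}$ and $|I_{j-1,z'}|\le4|I_{j,z}|$. The same fact about affine functions therefore gives

$$|c_{j,z}|=O\Big(\alpha_{j,z}+\sum_{z'}\alpha_{j-1,z'}\Big).$$

Each $z'$ is used by at most three points $z$, so the lemma follows from (9). □

## B Proof of Lemma 5

Let $\Lambda$ be a hat of radius $w$. We bound the expected error of LIN on trial $t$ in two ways.

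First, the error is at most the sum of the values of $\Lambda$ at $x_t$ and at its one or two neighbors among the earlier inputs. Given the set $\{x_0,\dots,x_t\}$, the input $x_t$ is a uniformly random member of it. Each member is the left neighbor of at most one member and the right neighbor of at most one. So the expected error is at most $3\int_0^1\Lambda\le3w$.

Second, the earlier inputs cut $[0,1]$ into intervals. Let $G$ be the one containing $x_t$. The error is at most $|G|/w$, and it vanishes unless $G$ contains $0$, $1$ or a corner. For a fixed $y$, the interval $G_y$ containing $y$ extends farther than $u$ to a given side with probability at most $(1-u)^t$. Hence $\mathbf E|G_y|^2=O(t^{-2})$. Given the earlier inputs, $x_t$ falls in $G_y$ with probability $|G_y|$, so the expected error is $O(1/(wt^2))$.

Combining the two bounds gives $R(\Lambda)=O(\sum_{t\ge1}\min\{w,1/(wt^2)\})=O(1)$.

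Now suppose that $f:\mathbf R\to\mathbf R$ satisfies the operator Lipschitz inequality with some finite constant. Peller [17] (see also [1, §1.5]) proved that $f$ lies locally in the Besov space $B^1_{1,1}$. That is, if $g$ is the product of $f$ with a smooth, compactly supported function, then

$$\int_0^\infty\!\!\int_{\mathbf R}|d(w,z)|\,\frac{dz\,dw}{w^2}<\infty,\qquad\text{where }\ d(w,z)=2g(z)-g(z+w)-g(z-w).$$

Choose the cutoff so that $g=f$ on $[0,1]$. With $c=4\int_0^\infty v^{-3}\sin^4v\,dv$, we have Calderón's reproducing formula

$$g(x)=\frac1c\int_0^\infty\!\!\int_{\mathbf R}d(w,z)\,\Lambda_{w,z}(x)\,\frac{dz\,dw}{w^2}.$$

To check this, restrict $w$ to $[1/M,M]$. The Fourier transform of the right side is then $\hat g(\xi)$ times $\frac4c\int_{|\xi|/(2M)}^{M|\xi|/2}v^{-3}\sin^4v\,dv$. So the truncated integrals tend to $g$ in $L^2$. They also converge uniformly, by Peller's bound, and the formula follows.

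Since the signed errors of LIN are linear in the target, the formula and the bound for hats give $R(f)<\infty$. The operator Lipschitz functions vanishing at $0$ form a Banach space, normed by the least operator Lipschitz constant. Each $R(\cdot,m)$ is a continuous seminorm on this space, because it is at most $m$ times the norm. By the uniform boundedness principle, $R$ is bounded on the unit ball. Adding a constant to $f$ does not change $R(f)$, so $R$ is bounded on $F_{\rm op}$. □

## C Proof of Lemma 10

We use the Helffer–Sjöstrand representation (see [6]). Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$, and put

$$\Psi(u+iv)=\left(\psi(u)+iv\psi'(u)-\tfrac12v^2\psi''(u)\right)\chi(v).$$

Then $\bar\partial\Psi$ has compact support, and $|\bar\partial\Psi(u+iv)|$ is at most a constant times $v^2$. Let $\mu$ be the complex measure on $\mathbf C$ with density $\bar\partial\Psi/\pi$. The Cauchy–Pompeiu formula gives the identity below. The two stated properties of $\bar\partial\Psi$ give the inequality, for a suitable $C_1$ and all real $x$:

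$$\psi(x)=\int\frac{d\mu(\zeta)}{x-\zeta},\qquad\int\frac{d|\mu|(\zeta)}{|x-\zeta|^2}\le\frac{C_1}{1+x^2}.$$

Let $\tau$ be the sum over $\nu$ of the images of $h_\nu w_\nu\mu$ under $\zeta\mapsto z_\nu+w_\nu\zeta$. Then

$$f(x)=\int\frac{d\tau(\zeta)}{x-\zeta},\qquad M:=\sup_x\int\frac{d|\tau|(\zeta)}{|x-\zeta|^2}\le C_1\sup_x\sum_\nu\beta_\nu(x).$$

By the resolvent identity,

$$f(X)-f(Y)=\int(X-\zeta)^{-1}(Y-X)(Y-\zeta)^{-1}\,d\tau(\zeta).$$

For unit vectors $a$ and $b$, the Cauchy–Schwarz inequality bounds $|\langle(f(X)-f(Y))a,b\rangle|$ by

$$\|X-Y\|\left(\int\|(Y-\zeta)^{-1}a\|^2\,d|\tau|\right)^{1/2}\left(\int\|(X-\bar\zeta)^{-1}b\|^2\,d|\tau|\right)^{1/2}.$$

By the spectral theorem, each of the two integrals is at most $M$. Hence $\|f(X)-f(Y)\|\le M\|X-Y\|$. □
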